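# High-Probability Regret at the Exact Greedy Ratio for Submodular Maximization Under Full-bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic combinatorial bandits with monotone submodular mean rewards, $n$ base arms, cardinality constraint $k\ge2$, horizon $T$, and full-bandit feedback. The Explore-Then-Commit Greedy (ETCG) algorithm of Nie et al. has regret $\tilde O(n^{1/3}k^{4/3}T^{2/3})$, with high probability, against the exact greedy ratio $1-(1-1/k)^k$. We ask how far this guarantee can be improved. For large $n\ge k^2$, every algorithm has, on some instance, regret $\Omega(\min\{T,n^{1/3}T^{2/3},n^{5/3}\})$ with probability at least $1/4$. For $nk^{15}\le T\le n^2/k^{11}$, we give an algorithm with high-probability regret $\tilde O(n^{1/3}T^{2/3})$. In that range the whole factor $k^{4/3}$ can be removed, and only logarithms can be improved further. For fixed $k$, the lower bound is tight up to logarithms at every horizon.

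## 1 INTRODUCTION

In a combinatorial multi-armed bandit problem, a learner repeatedly chooses at most $k$ of $n$ base arms. Under full-bandit feedback it observes only a noisy reward for the whole set. Nie et al. [2022] studied this problem when the mean reward is monotone and submodular. Their algorithm, ETCG, runs the greedy procedure on empirical means and then commits to the result.

Their theorem bounds the expected $(1-1/e)$-regret, but its proof gives more. The bound holds on an event of probability at least $1-2nk/T^4$, and it holds for the larger ratio
$$\alpha_k=1-(1-1/k)^k$$
(see their Lemma A.2 and the proof of their Corollary A.4).

The margin between the two ratios matters. In the adversarial model, Nikolaou and Terzi [2026] spend it on exploration to obtain expected $(1-1/e)$-regret of order $\sqrt T$. We ask what a learner can achieve if it must keep both the ratio and the reliability of ETCG.

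### 1.1 MOTIVATING EXAMPLES

**Small Budgets** A recommender with two display positions has $\alpha_2=3/4$, whereas $1-1/e\approx0.632$. Settling for the smaller ratio gives up more than a tenth of the optimal reward in every round.

**A Single Campaign** Approximation regret can be negative. Its expectation may therefore be small because a few runs far exceed the benchmark while most fall short. An advertiser who runs one campaign needs a bound for that run.

### 1.2 OUR CONTRIBUTION

We consider ratios $\alpha_k-\gamma$ with $\gamma\ge0$. Write
$$\Gamma=\min\{T,\ n^{1/3}T^{2/3},\ n^{5/3},\ n/\gamma^2\},\tag{1}$$
where the last term is omitted if $\gamma=0$.

- For large $n\ge k^2$ and $\gamma$ below an absolute constant, every algorithm has regret $\Omega(\Gamma)$ with probability at least $1/4$ on some instance (Theorem 4.1). Thus the exponents of $n$ and $T$ in ETCG's high-probability $\alpha_k$-guarantee are optimal for $n\le T\le n^2$, even when $k=2$.
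- An explore-then-commit algorithm has high-probability regret $\tilde O(\Gamma)$ when $nk^{10}\le\Gamma\le n^{5/3}/k^{22/3}$ (Theorem 4.2). For $\gamma=0$ this is the range $nk^{15}\le T\le n^2/k^{11}$.
- At every horizon, and for $\gamma\le1/4$, the algorithm has high-probability regret $\tilde O(k^{11}\Gamma)$. This matches the lower bound for each fixed $k$.

The range in the second item requires $n\ge k^{26}$. Outside it, we do not determine the optimal power of $k$.

### 1.3 RELATED WORK

| Work | Rewards | Ratio | Guarantee | Regret |
|---|---|---|---|---|
| Nie et al. [2022] | stochastic | $\alpha_k$ (in the proof) | high probability | $\tilde O(n^{1/3}k^{4/3}T^{2/3})$ |
| Nie et al. [2023] | stochastic | $1-1/e$ | expectation | $\tilde O(n^{1/3}kT^{2/3})$ |
| Fourati et al. [2024] | stochastic | $1-1/e$ | expectation | $\tilde O(n^{1/3}k^{2/3}T^{2/3})$ |
| Nikolaou and Terzi [2026] | adversarial | $1-1/e$ | expectation | $\tilde O(k\sqrt{nT})$ |
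| This paper | stochastic | $\alpha_k$ | high probability | $\tilde\Theta(n^{1/3}T^{2/3})$ |

Table 1: Selected full-bandit results. The last row assumes $nk^{15}\le T\le n^2/k^{11}$.

**Adversarial** Streeter and Golovin [2008] obtained $T^{2/3}$ regret, and Wan and Zhang [2026] obtained $\tilde O(n^{1/3}k^{2/3}T^{2/3})$ over general matroids. Pasteris et al. [2024] achieve expected $\alpha_k$-regret $\tilde O(\sqrt{nkT})$ for the subclass of sum-max functions.

**Lower Bounds** The closest result is that of Tajdini et al. [2024], who prove $T^{2/3}$ lower bounds for *robust greedy regret*. That quantity dominates approximation regret, so their lower bounds do not transfer to it. We share their idea of making small, costly sets informative. The added difficulty here is that successful exploration can earn negative regret. Our instances mix a planted function in the style of Nemhauser and Wolsey [1978] with one suggested by the hardness of uniform-size queries [Feige and Tennenholtz, 2017].

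**Algorithmic Tools** We use partial enumeration [Nemhauser and Wolsey, 1978], subsampled greedy steps [Mirzasoleiman et al., 2015], inverse-gap weights [Abe and Long, 1999], successive elimination [Even-Dar et al., 2006], and the count-based estimator of Pasteris et al. [2024].

## 2 PROBLEM STATEMENT

Let $\Omega$ be the set of $n$ base arms, and let $2\le k\le n$. The unknown function $f:2^\Omega\to[0,1]$ is monotone and submodular: the gain $f(S\cup\{u\})-f(S)$ is nonnegative and does not increase as $S$ grows. In round $t$ the learner plays a set $S_t$ with $|S_t|\le k$. It observes an independent draw from a fixed distribution on $[0,1]$ with mean $f(S_t)$.

Fix an optimal feasible set $S^*$, which we may take to have size $k$. The regret at ratio $\alpha_k-\gamma$ is the random variable
$$\mathcal R_\gamma=(\alpha_k-\gamma)Tf(S^*)-\sum_{t=1}^Tf(S_t).$$
We write $\kappa=1-1/k$, so that $1/4\le\kappa^k\le1/e$. The notation $\tilde O$ hides powers of $\log(nT)$ and of logarithms of inverse accuracies.

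**Remark 2.1.** Our theorems concern the upper tail of $\mathcal R_\gamma$. They imply the same bounds for $\mathbb E[\max\{\mathcal R_\gamma,0\}]$. We claim no lower bound on the signed expectation $\mathbb E[\mathcal R_\gamma]$.

## 3 ALGORITHM

The algorithm takes greedy steps as long as good arms are plentiful, because a small sample then contains one. When good arms become scarce, it builds a short list that contains an arm of $S^*$. One such arm is enough, since greedy started from it attains $\alpha_{k-1}>\alpha_k$.

To build the list cheaply, the algorithm tests many candidates in each play. Candidates in the same play alter one another's marginal gains. The algorithm therefore first puts a random background of arms in the unfilled positions. It then lets candidates take the place of background arms, in a way that nearly preserves the background distribution.

**Queries** A *query* plays a set $M$ times and adds the rewards. Its mean is $g(S)=Mf(S)$. Lemma A.2 finds an $M$ with $1/4\le g(S^*)\le1$. A query then has variance at most 1 and costs regret at most 1.

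Fix an accuracy $\varepsilon\le1/4$, and let $\Lambda$ be a sufficiently large constant multiple of $\log(nT/\varepsilon)$. All estimates are medians of means. For samples of variance at most $V$, this gives accuracy $\xi\le\sqrt V$ with probability $1-e^{-\Lambda}$ from $O(\Lambda V/\xi^2)$ samples. Set
$$L=\Big\lceil\log_2\frac{4k}\varepsilon\Big\rceil,\quad \zeta=\frac{\varepsilon}{12k^2},\quad q=\Big\lceil\frac{\Lambda k}{\zeta^2}\Big\rceil,\quad \eta=\frac{\lfloor\varepsilon n/k^2\rfloor}{n},\quad J=\Big\lceil\frac{16kL}{\eta\zeta}\Big\rceil .$$
We assume $n\ge k^2/\varepsilon$, so that $\eta>0$. Ordinary greedy suffices otherwise.

**Virtual Arm** Let $v\in[0,1]$ be a guess for $g(S^*)$. We add a virtual arm $*$ that stands for an ideal greedy step. For a $k$-tuple $z$ over $\Omega\cup\{*\}$ with $j$ virtual entries, define
$$h(z)=\kappa^{j}\big(v-g(\{\text{real arms in }z\})\big)\in[-1,1].$$
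The function $h$ is symmetric. One query gives an unbiased estimate of $h(z)$ with second moment at most 2.

In phase $r=k,\dots,1$, the algorithm holds a tuple $\sigma$ of $k-r$ chosen arms and uses the tolerance $\delta=\varepsilon/r$. For a distribution $p$ on $\Omega\cup\{*\}$ and independent $X_i\sim p$, define
$$G(p)=\mathbb E\,h(\sigma,X_1,\dots,X_r),\qquad \ell_p(u)=\mathbb E\,h(\sigma,u,X_2,\dots,X_r),\qquad \Delta_p(u)=\ell_p(u)-\ell_p(*).$$

The background distribution is $p(u)=w(u)/n$ for $u\in\Omega$, with the remaining mass on $*$. The weights $w(u)\in[0,1/2]$ start at zero. Evaluating all of them would be too expensive, so the algorithm also keeps a sampled approximation $\hat p$ of $p$. We write $\mathbf 1_u$ for the point mass at $u$.

**Reweighting Step** Choose a uniformly random set of $\eta n$ arms to *examine*. For each examined arm $u$, let $\hat\Delta(u)$ estimate $\Delta_{\hat p}(u)$ to accuracy $\delta/2$. Its *reading* is the largest $x\in\{2^{-1},\dots,2^{-L}\}$ with $x\hat\Delta(u)\le\delta$, or zero if there is none. Replace $w(u)$ by the maximum of $w(u)$ and the reading.

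Let $D(u)$ be the resulting increase in $w(u)$, which is zero for unexamined arms. Draw $q$ independent uniform arms $u_i$, and add $\frac1q\sum_iD(u_i)(\mathbf 1_{u_i}-\mathbf 1_*)$ to $\hat p$.

Readings are computed lazily. The algorithm stores $(\sigma,r,\hat p)$ and the examined set for each step, and makes the queries for a reading only when that reading is first needed. Rewards are independent given the action, so this does not change the joint law. The analysis may therefore treat every reading as drawn at its own step.

**Scan** First estimate $\ell_{\hat p}(*)$ to accuracy $\delta/6$. Let $\mathcal D=\{2^i\delta:i\ge0,\ 2^i\delta<2\}$. For each $d\in\mathcal D$, draw $m=q+\lceil\Lambda nd/\varepsilon\rceil$ independent uniform arms $U_1,\dots,U_m$ and set $C=\{1,\dots,m\}$. Then do the following for each level $\rho\in\mathcal D$, from the largest down to $d$.

1. Put $\omega=\delta/(24\rho)$. Consider a uniform index $i\le m$ and a uniform $x\in[0,1]$. If $i\in C$ and $x\le\omega$, the outcome is $U_i$, marked as a *test of $i$*. Otherwise the outcome is a *filler*, equal to $U_i$ if $x\le w(U_i)$ and to $*$ if not.
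2. Draw $q$ independent outcomes conditioned on being fillers. Let $p'$ be the law from step 1, with the conditional law of fillers replaced by the empirical law of these draws.
3. Repeatedly draw $X_1,\dots,X_r$ independently from $p'$, and query for an estimate $Z$ of $h(\sigma,X_1,\dots,X_r)$. Let $K_i$ count the tests of $i$ among the draws. From the samples $ZK_im/(r\omega)$, estimate $\ell_{p'}(U_i)$ to accuracy $\rho/2$ for all $i\in C$ at once.
4. Subtract the estimate of $\ell_{\hat p}(*)$ to obtain $\hat\Delta_i$. Remove $i$ from $C$ if $\hat\Delta_i>\delta+\rho$.

After level $d$, *report* $U_i$ for each remaining $i$ with $\hat\Delta_i\le6\delta-d$.

**Algorithm 1** Attempt$(v)$

> Initialize $\sigma$ empty, $w\equiv0$, and $\hat p=\mathbf 1_*$.
>
> **For** $r=k,\dots,1$:
> 1. Perform a number of reweighting steps chosen uniformly from $\{0,\dots,J-1\}$.
> 2. Draw $\lceil\Lambda(n/k^3+1/\delta)\rceil$ independent uniform arms. Estimate $G(\hat p)$, and $\ell_{\hat p}(u)$ for each drawn $u$, to accuracy $\delta/2$.
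> 3. If some drawn arm has $\hat\ell(u)\le\hat G+12\delta$, append one such arm to $\sigma$ and go to the next phase.
> 4. Otherwise run the scan. If it reports between 1 and $k^3$ distinct arms, apply Lemma A.1(b) to them and **return** the result. If not, abort.
>
> **Return** the set of arms in $\sigma$.

An attempt also aborts if $\hat p(*)$ becomes negative or if it would exceed the query budget set in Appendix A.3. An aborted attempt returns $\emptyset$. The learner finds $M$, bisects on $v$ using repeated attempts, and commits to the resulting set.

## 4 REGRET ANALYSIS

**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds for $k\ge2$, $n\ge\max\{k^2,2^{17}\}$, $T\ge1$, and $0\le\gamma\le2^{-14}$. For every algorithm there is a monotone submodular $f$ with $f(\emptyset)=0$ and Bernoulli rewards for which*
$$\mathbb P(\mathcal R_\gamma\ge c\,\Gamma)\ge1/4 .$$

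**Theorem 4.2.** *For $2\le k\le n$, $T\ge2$, and $0\le\gamma\le1/4$, there is an explore-then-commit algorithm that, on every instance and with probability at least $1-1/T$, has $\mathcal R_\gamma\le\tilde O(k^{11}\Gamma)$. If $nk^{10}\le\Gamma\le n^{5/3}/k^{22/3}$, the bound improves to $\tilde O(\Gamma)$.*

Appendix A contains both proofs. We outline them here.

The lower bound plants an optimal set $A$ in one of two ways. In the first, typical sets fall short of the benchmark by order $\varepsilon$, and about $n/\varepsilon^2$ costly plays of small sets are needed to locate an arm of $A$. In the second, typical sets have exactly the same values, but small sets reveal nothing about single arms of $A$. A learner that explores little loses in the first case, and one that explores much loses in the second. Balancing $\varepsilon T$ with $n/\varepsilon^2$ gives $n^{1/3}T^{2/3}$. Pairs of arms of $A$ are visible in both cases, but detecting one takes order $n^2$ rounds. This explains the term $n^{5/3}$.

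The upper bound rests on the following lemma.

**Lemma 4.3.** *Suppose $1/4\le g(S^*)\le1$. Attempt$(v)$ uses*
$$\tilde O\big(n/\varepsilon^2+nk^{10}+k^{11}/\varepsilon^5\big)\tag2$$
*queries. If $v\le g(S^*)$, then with probability at least $1/2$ it returns a set $S$ with $g(S)\ge\alpha_kv-16L\varepsilon$.*

Three facts drive its proof. First, each arm's weight rises at most $L$ times, so the background costs only $O(L\varepsilon)$ in value over all phases together. Second, after a random number of steps almost every arm has weight at least of order $\delta/\max\{\Delta_p(u),\delta\}$, which leaves room for the scan's tests. Third, the arms of $S^*$ have nonpositive average gap $\Delta_p$ in every background, so the scan reports one of them.

## A PROOFS

### A.1 PRELIMINARY

The first lemma is the standard analysis of greedy and partial enumeration with inexact values.

**Lemma A.1.** *Assume all estimates have their stated accuracy.*

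*(a) Start from a subset of $S^*$ of size $k-j$, and take $j\ge1$ greedy steps using estimates of accuracy $\xi$. The result has value at least $\alpha_jg(S^*)-2j\xi$, and the cost is $\tilde O(nk/\xi^2)$ queries.*

*(b) Suppose $g(S^*)\ge1/4$. Given a list $W$ that meets $S^*$, one can find a feasible set of value at least $\alpha_kg(S^*)+1/(128k^2)$ with $\tilde O(|W|nk^7)$ queries.*

*Proof.* (a) At most $j$ arms of $S^*$ are missing from the current set $S$. By submodularity, some arm gains at least $(g(S^*)-g(S))/j$. Each step therefore multiplies the deficit by at most $1-1/j$ and adds at most $2\xi$.

(b) For $x>1$, the derivative of $x\ln(1-1/x)$ is $\sum_{i\ge2}(1-1/i)x^{-i}\ge1/(2x^2)$. Hence
$$\alpha_{k-1}-\alpha_k\ge\kappa^k\big(1-e^{-1/(2k^2)}\big)\ge\frac1{16k^2},$$
which also holds for $k=2$, where $\alpha_1=1$. Run greedy from each arm of $W$ with $\xi=1/(512k^3)$, and select the best result to accuracy $\xi$. By (a), its value exceeds $\alpha_kg(S^*)$ by at least $1/(64k^2)-2k\xi\ge1/(128k^2)$. ∎

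**Lemma A.2.** *Assume all estimates have their stated accuracy. With $\tilde O(nk^3)$ queries, each costing regret at most 1, the learner either reaches the horizon or finds $M$ with $1/4\le Mf(S^*)\le1$.*

*Proof.* Try $M=1,2,4,\dots$, maintaining $g(S^*)\le1$. Run greedy from $\emptyset$ with $\xi=1/(100k)$. The estimated value of its output lies in $[0.63g(S^*)-0.03,\ g(S^*)+0.01]$. If it exceeds $0.28$, then $g(S^*)\ge1/4$ and we stop. Otherwise $g(S^*)\le1/2$ and we double $M$. There are $O(\log T)$ stages. ∎

### A.2 THEOREM 4.1 PROOF

**The instances.** Set
$$\tau=\min\{T,\ n^2,\ n/(256\gamma)^3\},\qquad \varepsilon=\min\{1/128,\ \tfrac12(n/\tau)^{1/3}\},\qquad \lambda=2^{-12}\tau/T.$$
The hypotheses give $\gamma\le\varepsilon/128$ and $8/n\le\varepsilon/128$.

Let $A$ be a $k$-subset of $\Omega$. For a set $S$, write $s=|S|$, $a=|S\cap A|$, $b=s-a$, and $y=1-s/k$. Define
$$\Phi_A(S)=1-\Big(1-\frac ak\Big)\kappa^b,\qquad \Psi_A(S)=1-\Big(1-\frac ak\Big)\Big(1-\frac b{2k-1}\Big)_+,$$
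$$\Phi_0(S)=1-\kappa^s,\qquad \Psi_0(S)=\min\Big\{\frac s{2k-1},1\Big\}.$$

Both $\Phi_A$ and $\Psi_A$ have the form $1-(1-a/k)\phi(b)$, with $\phi$ nonnegative, nonincreasing and convex. The marginal gains are $\phi(b)/k$ and $(1-a/k)(\phi(b)-\phi(b+1))$. These are nonnegative and nonincreasing in $a$ and $b$. The functions $\Phi_0$ and $\Psi_0$ are nondecreasing and concave in $s$. So all four are monotone and submodular, as are
$$f^0=(1-\varepsilon)\Phi_0+\varepsilon\Psi_0,\qquad f_A^-=(1-\varepsilon)\Phi_A+\varepsilon\Psi_0,\qquad f_A^+=(1-\varepsilon)\Phi_A+\varepsilon\Psi_A.$$

Rewards are Bernoulli with mean $\lambda f^0(S)$ or $\lambda f_A^\pm(S)$. We have
$$f_A^+(A)=1,\qquad f_A^-(A)\ge1-\varepsilon/2.\tag3$$

Let $s\le k$. Then $\alpha_k-\Phi_0=\kappa^k(\kappa^{-(k-s)}-1)\ge y/4$. Also $\alpha_k-\Psi_0\ge1/32$, because $\alpha_k-k/(2k-1)$ equals $1/12$ for $k=2$ and is at least $1-1/e-3/5$ for $k\ge3$. Together with the concavity of $\Phi_0$, this gives
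$$f^0(S)\ge\frac s{2k},\qquad \alpha_k-f^0(S)\ge\frac y8+\frac\varepsilon{32}.\tag4$$

Direct calculation gives
$$\Phi_A-\Phi_0=\kappa^b\Big(\kappa^a-1+\frac ak\Big)\in\Big[0,\frac{a(a-1)}{2k^2}\Big],\qquad \Psi_A-\Psi_0=\frac{a(k-s)+a(a-1)}{k(2k-1)}.$$
Thus the differences $D^\pm=f_A^\pm-f^0$ satisfy
$$0\le D^-\le\frac{a(a-1)}{k^2},\qquad 0\le D^+\le\frac{\varepsilon ay}k+\frac{a(a-1)}{k^2}.\tag5$$

**One round.** Let $A$ be uniform, fix a feasible $S$, and put $x=sk/n\le1$. The $j$-th factorial moment of $a$ is at most $x^j$. Therefore
$$\mathbb Ea\le x,\qquad \mathbb Ea^2\le2x,\qquad \mathbb E[a(a-1)]\le x^2,\qquad \mathbb E[a^2(a-1)^2]\le7x^2.$$
By (5),
$$\mathbb E_AD^\pm(S)\le\varepsilon y+1/n.\tag6$$

For Bernoulli laws, $\mathrm{KL}(\mu\|\mu')\le(\mu-\mu')^2/(\mu'(1-\mu'))$. By (4) and $\lambda\le1/2$, this gives $\mathrm{KL}(\lambda f^0(S)\|\lambda f^\pm_A(S))\le4\lambda k(D^\pm)^2/s$ for $s\ge1$. The divergence is zero for $s=0$. Its average over $A$ is therefore at most
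$$\frac{56\lambda}{n^2}\quad\text{for }f^-_A,\qquad\qquad \frac{16\lambda\varepsilon^2y}n+\frac{56\lambda}{n^2}\quad\text{for }f_A^+.\tag7$$

**Two bad events.** Let $Y=\sum_t(1-|S_t|/k)$. Define $\mathcal F^-$ and $\mathcal F^+$ by requiring
$$\sum_tD^\pm(S_t)\le Y/16+\varepsilon T/128,\tag8$$
together with $Y>8\varepsilon T$ for $\mathcal F^-$, and $Y\le8\varepsilon T$ for $\mathcal F^+$.

By (3), (4) and (8), the regret for $\lambda f_A^+$ on $\mathcal F^+$ is at least
$$\lambda\Big(\frac Y{16}+\frac{\varepsilon T}{32}-\frac{\varepsilon T}{128}-\gamma T\Big)\ge\lambda\Big(\frac Y{16}+\frac{\varepsilon T}{64}\Big).$$
For $\lambda f_A^-$ on $\mathcal F^-$, we subtract at most $\lambda\varepsilon T/2$, which is less than $\lambda Y/16$. In both cases,
$$\mathcal R_\gamma\ge\lambda\varepsilon T/64=\Omega\big(\min\{\tau,n^{1/3}\tau^{2/3}\}\big)=\Omega(\Gamma).$$

Let $Q$ and $P^\pm$ be the joint laws of $A$ and the history under $\lambda f^0$ and $\lambda f_A^\pm$. Under $Q$, the set $A$ is independent of the history. Given the history, (6) and Markov's inequality show that $\sum_tD^\pm(S_t)\le8(\varepsilon Y+T/n)$ with probability at least $7/8$ for each sign. This inequality implies (8). Hence at least one of the following cases holds.

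**Case 1: $Q(\mathcal F^-)\ge7/16$.** The chain rule and (7) give $\mathrm{KL}(Q\|P^-)\le56\lambda T/n^2\le1/32$. By Pinsker's inequality, $P^-(\mathcal F^-)\ge7/16-1/8>1/4$.

**Case 2: $Q(\mathcal F^+)\ge7/16$.** Halt the learner just before any play that would take the running sum $Y$ above $8\varepsilon T$. The event $\mathcal F^+$ is determined by $A$ and the halted history. By (7), the divergence between the halted laws is at most
$$128\lambda\varepsilon^3T/n+56\lambda T/n^2\le72\cdot2^{-12}\le1/32.$$
Thus $P^+(\mathcal F^+)>1/4$.

In either case, some fixed $A$ attains at least the average probability. ∎

### A.3 LEMMA 4.3 PROOF

**Approximating the background.** For a signed measure $\mu$ on $\Omega\cup\{*\}$, let $\|\mu\|=\max_\psi|\sum_u\mu(u)\psi(u)|$. Here $\psi$ ranges over the indicator of $\Omega$ and the functions $h(\cdot,z)$ for all $(k-1)$-tuples $z$. There are at most $(n+1)^k$ such functions, and $\|\mu\|\le\|\mu\|_1$. Replacing one position at a time shows that distributions $p,p'$ satisfy
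$$|G(p)-G(p')|\le k\|p-p'\|,\qquad |\ell_p(u)-\ell_{p'}(u)|\le k\|p-p'\|.\tag9$$
Note that $k\zeta\le\delta/12$.

Fix $\psi$. The error $\sum_u(\hat p-p)(u)\psi(u)$ is a martingale, with one increment for each arm sampled in a reweighting step. Since $D\le1/2$, an increment has magnitude at most $2/q$ and conditional variance at most $\frac{2}{q^2n}\sum_uD(u)$. Weights never exceed $1/2$, so these variances sum to at most $1/q$.

Freedman's inequality [1975] says that a martingale started at zero, with increments bounded by $B$ and total conditional variance at most $V$, ever reaches magnitude $\zeta$ with probability at most $2\exp(-\zeta^2/(2V+2B\zeta))$. Here this is at most $2e^{-q\zeta^2/4}$. After a union bound over $\psi$, with probability $1-e^{-\Omega(\Lambda)}$,
$$\|\hat p-p\|\le\zeta\quad\text{after every step}.\tag{10}$$
In particular, $\hat p$ remains a probability distribution.

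Call an attempt *clean* if (10) holds, all estimates are accurate (including those never evaluated), and the sampling events marked (†) below hold whenever they apply. There are polynomially many such events in $n/\varepsilon$, and each fails with conditional probability $e^{-\Omega(\Lambda)}$. An attempt is therefore clean with probability at least $7/8$.

**Most arms have enough weight.** Call $u$ *underweight* if
$$w(u)<\frac{\delta}{4\max\{\Delta_p(u),\delta\}}.$$
Under (10), an accurate $\hat\Delta(u)$ is within $\delta$ of $\Delta_p(u)$, so it is at most $2\max\{\Delta_p(u),\delta\}$. The number $\delta/(2\max\{\Delta_p(u),\delta\})$ lies in $[2^{-L},1/2]$, and the reading is more than half of it. Thus, when (10) holds, an underweight arm's weight rises in the next step with probability at least $\eta/2$.

Imagine continuing a phase for all $J$ steps. Let $\varphi_j$ be the fraction of underweight arms after $j$ steps, set to zero if (10) has failed. Each weight rises at most $L$ times, so $\sum_{j<J}\mathbb E\varphi_j\le2L/\eta$. The actual number of steps is uniform and independent. At that index, $\varphi_j>\zeta$ with probability at most $2L/(\eta J\zeta)\le1/(8k)$.

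Hence, with probability at least $3/4$, the attempt is clean and at most $\zeta n$ arms are underweight at step 2 of every phase. We assume this in Cases 1 and 2, ignoring the query budget for now.

**Case 1: every phase appends an arm.** Consider a reweighting step that raises the weights of a fraction $x\le\eta$ of the arms. It changes $p$ by $\mu=\frac1n\sum_uD(u)(\mathbf 1_u-\mathbf 1_*)$, and $\|\mu\|_1\le x$. By the definition of a reading, each raised arm has $D(u)\Delta_p(u)\le3\delta/2$.

The second derivative of $t\mapsto G(p+t\mu)$ on $[0,1]$ is at most $k^2\|\mu\|_1^2$. Therefore
$$G(p+\mu)-G(p)\le\frac rn\sum_uD(u)\Delta_p(u)+\frac{k^2x^2}2\le2\varepsilon x.$$
Over the whole attempt, the fractions $x$ sum to at most $L$. So reweighting increases $G$ by at most $2L\varepsilon$.

By (9), the estimates in step 2 are within $\delta$ of $G(p)$ and $\ell_p(u)$. Appending $u$ therefore replaces $G(p)$ by $\ell_p(u)\le G(p)+14\delta$. Initially $G=\kappa^kv$, and after the last phase $G=v-g(S)$. Since $\sum_{r\le k}1/r\le L$, we obtain $g(S)\ge\alpha_kv-16L\varepsilon$.

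**Case 2: some phase runs the scan.** We show that the scan reports few arms, one of which lies in $S^*$.

*Good arms are scarce.* Let $\mathcal B=\{u\in\Omega:\ell_p(u)\le G(p)+10\delta\}$. Every arm of $\mathcal B$ would pass step 3. If $|\mathcal B|\ge\min\{k^3,\delta n\}$, the sample in step 2 meets $\mathcal B$ (†). Hence $|\mathcal B|<k^3$ and $p(\mathcal B)\le\delta/2$.

If $\ell_p(*)$ exceeded $G(p)+4\delta$, we would have
$$G(p)=\sum_up(u)\ell_p(u)\ge G(p)+4\delta-(2+4\delta)p(\mathcal B)>G(p).$$
So $\ell_p(*)\le G(p)+4\delta$, and consequently
$$|\{u\in\Omega:\Delta_p(u)\le6\delta\}|\le|\mathcal B|<k^3.\tag{11}$$

*The scan's estimates are accurate.* Fix $d$, and let
$$p^U=\frac1m\sum_i\big[w(U_i)\mathbf 1_{U_i}+(1-w(U_i))\mathbf 1_*\big].$$
Since $m\ge q$, Hoeffding's inequality gives $\|p^U-p\|\le\zeta$, and at most $2\zeta m$ entries of the list are underweight (†).

We show by induction that every $i\in C$ enters level $\rho$ with $\Delta_p(U_i)\le6\rho$. This is immediate at the top level, where $\rho\ge1$. Suppose it holds at level $\rho$. Then every $i\in C$ that is not underweight has $w(U_i)\ge\omega$.

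The law in step 1 of the scan is $p^U$ with $w(U_i)$ replaced by $\max\{w(U_i),\omega\}$ for $i\in C$. Its $\ell_1$-distance from $p^U$ is thus at most $4\zeta\omega\le\zeta$. By Hoeffding's inequality, using the empirical filler law adds at most $\zeta$ in $\|\cdot\|$ (†). Hence $\|p'-p\|\le3\zeta$, and (9) gives $|\ell_{p'}-\ell_p|\le\delta/4$.

By the symmetry of $h$, we have $\mathbb E[ZK_i]=(r\omega/m)\,\ell_{p'}(U_i)$, so the samples in step 3 are unbiased. The estimate of $\ell_{\hat p}(*)$ is within $\delta/4$ of $\ell_p(*)$. Therefore
$$|\hat\Delta_i-\Delta_p(U_i)|\le\rho/2+\delta/2\le\rho.\tag{12}$$
Survivors have $\Delta_p(U_i)\le\delta+2\rho\le6(\rho/2)$, which completes the induction.

By (12), each reported arm has $\Delta_p\le6\delta$. By (11), fewer than $k^3$ distinct arms are reported. Conversely, (12) shows that an arm in the list for $d$ is reported whenever
$$\Delta_p(u)\le\min\{\delta,\ 6\delta-2d\}.\tag{13}$$

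*An optimal arm is reported.* For every set $S$, monotonicity and submodularity give
$$\sum_{u\in S^*}\big(g(S\cup\{u\})-g(S)\big)\ge g(S^*)-g(S)\ge v-g(S).$$
Equivalently, $\frac1k\sum_{u\in S^*}(v-g(S\cup\{u\}))\le\kappa(v-g(S))$. Multiplying by the appropriate power of $\kappa$ and averaging over the background yields
$$\sum_{u\in S^*}\Delta_p(u)\le0.\tag{14}$$

For each $u\in S^*$ with $\Delta_p(u)\le\delta$, let $d_u$ be the largest member of $\mathcal D$ that is at most $(6\delta-\Delta_p(u))/2$. This quantity lies in $[\delta,2)$, so $d_u$ exists and is at least $(\delta-\Delta_p(u))/4$. By (14),
$$\sum_ud_u\ge\frac14\sum_{u\in S^*}\big(\delta-\Delta_p(u)\big)\ge\frac{k\delta}4\ge\frac\varepsilon4.$$
The probability that no such $u$ appears in the list for $d_u$ is at most $\exp(-\Lambda\sum_ud_u/\varepsilon)\le e^{-\Lambda/4}$. So one appears (†), and by (13) it is reported. Lemma A.1(b) then returns a set of value at least $\alpha_kg(S^*)\ge\alpha_kv$.

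**Counting queries.** Step 2 of Algorithm 1 costs $\tilde O(n/\varepsilon^2+k^4/\varepsilon^3)$ over all phases. The call to Lemma A.1(b) costs $\tilde O(nk^{10})$.

In the scan, $K_i$ is binomial with mean $\beta=r\omega/m\le1$, so $ZK_i/\beta$ has second moment at most $4/\beta$. Since $\rho\ge d\ge\varepsilon/k$, step 3 of the scan costs
$$\tilde O\Big(\frac1{\beta\rho^2}\Big)=\tilde O\Big(\frac m{\varepsilon\rho}\Big)=\tilde O\Big(\frac n{\varepsilon^2}+\frac{qk}{\varepsilon^2}\Big)$$
for each of at most $L^2$ pairs $(d,\rho)$.

It remains to count the readings that are actually evaluated. Let $E_u$ be the number of times $u$ is examined, so that $\frac1n\sum_uE_u\le\eta kJ$. To compute $D(u)$ at an examination, evaluate the current reading, and then the earlier readings of $u$ in reverse order. Stop upon finding one that is at least as large, in which case $D(u)=0$. If there is none, all earlier readings are known, and so is $D(u)$.

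This search never passes the previous examination with the same reading. For each of the $L+1$ possible readings, its lengths therefore sum to at most $2E_u$ over all examinations of $u$. The $q$ arms sampled in a step are uniform and independent of the readings so far. Thus maintaining $\hat p$ takes at most $2(L+1)q\eta kJ$ readings in expectation.

A filler needs one weight $w(U_i)$, which takes at most $E_{U_i}$ readings. Each index $i$ is used with probability at most $2/m$, and the list is uniform. So all fillers together take at most $2L^2q\eta kJ$ readings in expectation.

Now $q=\tilde O(k^5/\varepsilon^2)$, $\eta kJ=\tilde O(k^4/\varepsilon)$, and a reading costs $\tilde O(k^2/\varepsilon^2)$ queries. The expected total number of queries is therefore bounded by (2). Set the query budget to eight times this bound. By Markov's inequality it is exceeded with probability at most $1/8$, so the attempt succeeds with probability at least $3/4-1/8>1/2$. ∎

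### A.4 THEOREM 4.2 PROOF

If $\Gamma=T$, the claim is trivial. Otherwise the learner first applies Lemma A.2. Outside the individual attempts, all estimates and repetitions below succeed together with probability at least $1-1/T$, and we assume that they do. If the horizon ends during exploration, the regret is at most the number of queries begun.

**Removing the guess.** To test a value $v$, run $\lceil\Lambda\rceil$ independent attempts and estimate the value of each output to accuracy $\varepsilon$. Accept $v$ if some estimate is at least $\alpha_kv-17L\varepsilon$. By Lemma 4.3, every tested $v\le g(S^*)$ is accepted. Every accepted $v$ comes with a set of value at least $\alpha_kv-18L\varepsilon$.

Bisecting $[0,1]$ to width $\varepsilon$ thus gives a set of value at least $\alpha_kg(S^*)-19L\varepsilon$. After reducing $\varepsilon$ by a logarithmic factor, we obtain a set with
$$g(S)\ge\alpha_kg(S^*)-\varepsilon\tag{15}$$
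within the query bound (2). If the assumption $n\ge k^2/\varepsilon$ fails at the reduced accuracy, Lemma A.1(a) gives (15) with $\tilde O(k^5/\varepsilon^3)$ queries, which is also within (2).

**Case 1: $\Gamma=\min\{n^{1/3}T^{2/3},n/\gamma^2\}$.** Take
$$\varepsilon=\tfrac14\sqrt{n/\Gamma}=\tfrac14\max\{(n/T)^{1/3},\gamma\},$$
and commit to the set in (15). Since $g(S^*)\ge1/4$, exploitation costs at most $T(\varepsilon-\gamma/4)_+\le\Gamma$. Adding (2) gives
$$\mathcal R_\gamma\le\tilde O\Big(\Gamma+nk^{10}+k^{11}\Gamma\,\big(\Gamma/n^{5/3}\big)^{3/2}\Big).$$
As $n\le\Gamma\le n^{5/3}$, this is always $\tilde O(k^{11}\Gamma)$. It is $\tilde O(\Gamma)$ when $nk^{10}\le\Gamma\le n^{5/3}/k^{22/3}$.

**Case 2: $\Gamma=n^{5/3}$.** Let $H=T/M$. Let $N=\tilde O(n^2k^7)$ bound the queries used by Lemma A.2 together with Lemma A.1(b) for $W=\Omega$.

If $H\ge129k^2N$, commit to the output of Lemma A.1(b). Then
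$$\mathcal R_\gamma\le N-\frac{H-N}{128k^2}\le0.$$
If $n\le H<129k^2N$, commit instead to the output of greedy with $\xi=(n/H)^{1/3}$. The regret is
$$\tilde O\big(nk^3+kn^{1/3}H^{2/3}\big)=\tilde O(k^7n^{5/3}).$$
If $H<n$, the regret is at most $Tf(S^*)\le H<n$. This completes the proof. ∎
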